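# The minimax sample complexity of high-probability policy evaluation with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how many independent on-policy transitions are needed to estimate the solution $\theta^\star$ of the projected Bellman equation to accuracy $\varepsilon$ with probability $1-\delta$. With $d$ features of leverage at most $L$, effective horizon $H$ and $\|\theta^\star\|_\Sigma\le B$, the answer is
$$L\log d+\frac{(H^2+LHB^2)\,\big(\min\{d,H/B\}+\log(1/\delta)\big)}{\varepsilon^2}.$$
This improves the bound $LH^2B^2\log(d/\delta)/\varepsilon^2$ of Li, Wu, Chi, Ma, Rinaldo and Wei, removes its dependence on the conditioning of the features, and closes the gap they left open. Apart from a burn-in term, the rate is attained by a single-pass algorithm that mixes the temporal difference (TD) update with a second unbiased update. We also sharpen their theorem for averaged TD itself.

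## I. Introduction

TD learning [2] with linear features converges to the solution $\theta^\star$ of a projected Bellman equation [3]. Li, Wu, Chi, Ma, Rinaldo and Wei [1] studied how many independent stationary transitions guarantee $\|\hat\theta-\theta^\star\|_\Sigma\le\varepsilon$ with probability $1-\delta$, where $\Sigma$ is the feature covariance.

Write $H=1/(1-\gamma)$, let $L$ bound the leverage $\max_s\phi(s)^\top\Sigma^{-1}\phi(s)$, and let $B\in[1,H]$ bound $\|\theta^\star\|_\Sigma$. The main theorem of [1] shows that averaged TD succeeds with order $LH^2B^2\log(d/\delta)/\varepsilon^2$ samples, after a burn-in that depends on the spectrum of $\Sigma$. The accompanying lower bound is $LHB^2/\varepsilon^2$, proved on instances with $L\asymp d$ and $B\asymp H$. The authors asked for this gap to be closed, and conjectured that TD has the optimal dependence on the horizon.

### A. Main contributions

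- **The exact order.** Define
$$\nu:=H^2+LHB^2,\qquad k:=\min\{d,\lceil H/B\rceil\}.\tag{1}$$
The minimax sample complexity is of order $L\log d+\nu(k+\log(1/\delta))/\varepsilon^2$ (Corollary 1). No logarithm or condition number is hidden, and $\varepsilon$ may be as large as a constant multiple of $B$. Neither bound of [1] is tight in general. The effective dimension $k$ stops growing at $H/B$.

- **An algorithm.** A single-pass method, *two-sided TD*, attains this order for $\varepsilon\le B/\log(3dH)$ (Theorem 2). A more expensive estimator covers all $\varepsilon\le B$ (Theorem 3).

- **Averaged TD.** For the algorithm of [1] we replace $B^2$ by $B$ and allow a stepsize that depends on neither $\gamma$ nor $\Sigma$ (Theorem 1). At $B\asymp H$ the leading term drops from $H^4$ to $H^3$, as conjectured in [1]. For small $d$ and $B$, however, the asymptotic variance of averaged TD can exceed $\nu k$ by a factor of order $H$ (Proposition 1).

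| result | estimator | leading term, times $\varepsilon^2$ | burn-in involves the spectrum of $\Sigma$ |
|---|---|---|---|
| [1, Theorem 1] | averaged TD | $LH^2B^2\log(d/\delta)$ | yes |
| Theorem 1 | averaged TD | $LH^2B\log(4/\delta)$ | yes |
| Theorems 2 and 3 | new | $\nu(k+\log(1/\delta))$ | no |
| [1, Theorem 2] | lower bound | $LHB^2$, for $L\asymp d$, $B\asymp H$ | – |
| Theorem 4 | lower bound | $\nu(k+\log(1/\delta))$ | – |

### B. Other related works

*Finite-sample guarantees for TD.* Durmus et al. [4] obtain the leading term of [1] from a general theory of linear stochastic approximation. Samsonov et al. [5] give high-probability bounds with stepsizes that do not depend on the features. Lee and Orabona [6] treat Markovian data with a stepsize that does not depend on the spectrum of $\Sigma$. Kobeissi and Berthier [7] prove an eigenvalue-free mean-square bound for averaged TD. Its variance term is $dH^2\sigma_0^2/T$, where $\sigma_0^2$ is the largest conditional second moment of the TD error, so it is not comparable with Theorem 1.

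*Instance-dependent bounds.* The leading terms in [8], [9], [10] are given by the asymptotic covariance of averaged TD. By Proposition 1, neither such terms nor mean-square bounds for averaged TD can yield the order $\nu k$. This does not contradict the local lower bound of [9], whose alternative models may have a sampling distribution that is not stationary.

*Borrowed ideas.* The Dirichlet-form view of the TD matrix is due to Ollivier [11] and Liu and Olshevsky [12]. Mean-square stability with stepsizes independent of $\gamma$ appears in [13], [7]. Lemma A.2 is a moment estimate in the spirit of [5]. Preconditioned TD appears in [14], and separate treatment of a top eigenspace is a device from robust mean estimation [15]. Restarting with a halved radius is standard, as is selecting from a list by one-dimensional tests [16].

### C. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. The expectation given the samples used before step $t$ is $\mathbb E_t$. We put $\Delta=\theta-\theta^\star$ and $\Delta_t=\theta_t-\theta^\star$.

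## II. Problem formulation

### A. Model and settings

A fixed policy induces a Markov reward process on a finite state space. It has an irreducible kernel $P$, stationary distribution $\mu$, rewards $r(s)\in[0,1]$ and discount factor $\gamma\in[0,1)$. The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$, and $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ has smallest eigenvalue $\lambda>0$. The leverage always lies in $[d,1/\lambda]$.

As in [1], the pairs $(s_t,s_t')$ are i.i.d. with $s_t\sim\mu$ and $s_t'\sim P(\cdot\mid s_t)$. An estimator observes
$$\phi_t=\phi(s_t),\qquad r_t=r(s_t),\qquad \phi_t'=\phi(s_t').$$

### B. Policy evaluation with linear approximation

Put $\psi_t=\phi_t-\gamma\phi_t'$ and $\tilde\psi_t=\phi_t'-\gamma\phi_t$. The target is
$$\theta^\star=A^{-1}b,\qquad A=\mathbb E[\phi_t\psi_t^\top],\qquad b=\mathbb E[r_t\phi_t].$$
We call $\mathcal E(x)=x^\top Ax$ the energy of $x$. The value function need not lie in the span of the features.

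For $1\le B\le H$, let $\mathcal M(d,L,H,B)$ be the class of instances with $d$ features, $1/(1-\gamma)=H$, leverage at most $L$, and $\|\theta^\star\|_\Sigma\le B$. The last constraint is void when $B=H$ (Lemma A.1).

An estimator is *$(\varepsilon,\delta)$-accurate* if $\|\hat\theta-\theta^\star\|_\Sigma\le\varepsilon$ with probability at least $1-\delta$ on every instance of the class. Let $T^\star(\varepsilon,\delta)$ be the smallest sample size of such an estimator.

## III. On-policy evaluation with TD learning

### A. Sample complexity of averaged TD learning

Consider the *forward* and *backward* increments
$$g_t(\theta)=r_t\phi_t-\phi_t\psi_t^\top\theta,\qquad \tilde g_t(\theta)=r_t\phi_t-\tilde\psi_t\phi_t'^\top\theta.\tag{2}$$
Since $s_t'$ also has law $\mu$, both have mean $-A\Delta$. Averaged TD runs $\theta_{t+1}=\theta_t+\eta g_t(\theta_t)$ from $\theta_0=0$ and returns $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$.

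**Theorem 1.** *Let $T\ge1$, $\delta\in(0,1)$ and $0<\eta\le1/(40\log(6T/\delta))$. On every instance of $\mathcal M(d,L,H,B)$, with probability at least $1-\delta$,*
$$\|\bar\theta_T-\theta^\star\|_\Sigma\lesssim H\sqrt{\frac{LB\log(4/\delta)}{T}}+\frac1{\lambda T}\left(\sqrt{\frac{H^3B\log(6T/\delta)}{\eta}}+\frac{H\|\theta^\star\|_\Sigma}{\eta}\right).$$

*Comparison to prior literature.* Let $\kappa$ be the condition number of $\Sigma$. Theorem 1 of [1] has the same three terms, with $B^2\log(d/\delta)$ under the first root and $\kappa B^2\log(dT/\delta)$ under the second. It also requires $\eta\lesssim1/(\kappa H\log(dT/\delta))$ and a lower bound on $T$. Our bound therefore contains it, up to constants.

The factor $LH^2B$ is the true worst-case variance of this algorithm, even with two features.

**Proposition 1.** *For $L\ge4$, there is an instance of $\mathcal M(2,L,H,B)$ such that, for every fixed $\eta\in(0,1/4]$,*
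$$\liminf_{T\to\infty}T\,\mathbb E\|\bar\theta_T-\theta^\star\|_\Sigma^2\ \ge\ \mathbb E\|A^{-1}g_t(\theta^\star)\|_\Sigma^2\ \ge\ LH^2B/200.$$

For $d=2$, $B=1$ and $L=H$, this variance is of order $H^3$, whereas $\nu k\asymp H^2$.

### B. The two-sided TD algorithm

The increments in (2) have complementary strengths. In coordinates where the energy is Euclidean, the forward noise has a covariance with *trace* $O(LHB)$. The backward noise has a covariance with *operator norm* $O(H+LB^2)$. The forward increment can therefore be much noisier than the backward bound in only about $H/B$ directions. The algorithm finds those directions and uses the backward increment on them.

Let $c_0$ be a small and $C_1$ a large universal constant, and set $J=\lceil\log_2(\sqrt{8BH}/\varepsilon)\rceil$. Every stage uses fresh samples.

1. Let $\hat G$ be the average of $H^{-1}\phi_t\phi_t^\top+\psi_t\psi_t^\top$ over $\lceil40LH\log(4d/\delta)\rceil$ samples. If $\hat G$ is singular, return $0$. Otherwise replace $\phi$ by $W\phi$, where $W=(2\hat G)^{-1/2}$, and set $\theta=0$.

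2. For $j=0,\dots,J-1$, set
$$R=2^{-j}\sqrt{8B},\quad \ell=\log\tfrac1\delta+2\log(J-j)+2,\quad w=H+LB^2+LHR^2,\quad \eta=\frac{c_0R^2}{w(k+\ell)},$$
and do the following.
   - With $\theta$ held fixed, average $g_t(\theta)g_t(\theta)^\top$ over $\lceil C_1LH(\ell+\log 2d)\rceil$ samples. Let $\Pi$ be the orthogonal projector onto $k$ top eigenvectors of this average.
   - Make $\lceil50/\eta\rceil$ updates $\theta\leftarrow\theta+\eta h_t(\theta)$, where
$$h_t(\theta)=\Pi\,\tilde g_t(\theta)+(I-\Pi)\,g_t(\theta).$$

3. Return $W\theta$.

The cost is $O(d^2)$ operations per sample, plus $J+1$ eigendecompositions.

### C. Optimal sample complexity

**Theorem 2.** *For $\varepsilon\in(0,B]$ and $\delta\in(0,1)$, two-sided TD is $(\varepsilon,\delta)$-accurate and uses*
$$T\lesssim\frac{\nu\,(k+\log(1/\delta))}{\varepsilon^2}+LHJ\Big(k+\log\frac{dJ}{\delta}\Big)$$
*samples. The first term absorbs the second when $\varepsilon\le B/\log(3dH)$.*

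Combining the two increments differently reduces the burn-in to $L\log d$.

**Theorem 3.** *For all $\varepsilon\in(0,B]$ and $\delta\in(0,1)$,*
$$T^\star(\varepsilon,\delta)\lesssim L\log d+\frac{\nu\,(k+\log(1/\delta))}{\varepsilon^2}.$$

### D. Minimax lower bounds

**Theorem 4.** *Suppose that $d\ge2$, $L\ge2d$, $\gamma\ge1/2$, $\varepsilon\le B/200$ and $\delta\le1/8$. Then*
$$T^\star(\varepsilon,\delta)\gtrsim L\log d+\frac{\nu\,(k+\log(1/\delta))}{\varepsilon^2}.$$
*The second term is necessary even for estimators that observe the states and know the feature map, the reward function and $\Sigma$.*

**Corollary 1 (minimax sample complexity).** *Under the conditions of Theorem 4,*
$$T^\star(\varepsilon,\delta)\asymp L\log d+\frac{(H^2+LHB^2)\big(\min\{d,H/B\}+\log(1/\delta)\big)}{\varepsilon^2}.$$

At constant confidence, the leading term is $d(H^2+LHB^2)/\varepsilon^2$ when $d\le H/B$, and $LH^2B/\varepsilon^2$ when $d\ge H/B$. In the second regime it matches the leading term of Theorem 1.

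The proofs use Lemmas A.1 and A.2 and the inequalities (F1)–(F3), all stated in Appendix A.

## IV. Proof of Theorem 1 (averaged TD)

We may take $L$ to be the actual leverage, so that $L\le1/\lambda$. Set
$$p=\log(6T/\delta),\qquad\rho^2=\|\theta^\star\|^2+120p\eta BH/\lambda,\qquad Y_t=\|\Delta_t\|^2+\rho^2.$$
For the analysis we run one extra step, so that $\theta_{T+1}$ is defined.

**Step 1: the drift.** Write $g_t(\theta_t)=z_t\phi_t$ with $z_t=r_t-\psi_t^\top\theta_t$. Then $|z_t|\le1+2\|\theta^\star\|+2\|\Delta_t\|\le1+3\sqrt{Y_t}$. From $p\eta\le1/40$ and $\rho^2\ge120p\eta$ we get $p\eta\le\rho/40$. Hence
$$p\eta|z_t|\le\sqrt{Y_t}/10,\tag{3}$$
and Lemma A.2 applies to $\Delta_t$. By Lemma A.1(d) and (b), its drift satisfies
$$D_t\le-2\eta\mathcal E(\Delta_t)+10p\eta^2\big(12B+4\mathcal E(\Delta_t)\big)\le-\eta\mathcal E(\Delta_t)+120p\eta^2B\le\frac{\eta\lambda}{H}(2\rho^2-Y_t).$$

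**Step 2: the iterates and their total energy.** Note that $Y_0\le2\rho^2$. Apply Lemma A.2(ii) at each of the times $1,\dots,T+1$, and Lemma A.2(i) once. With probability at least $1-(T+2)e^{-p}\ge1-\delta/2$,
$$\max_{t\le T+1}Y_t\le17\rho^2,\qquad\sum_{t=0}^T\frac{\eta\mathcal E(\Delta_t)-120p\eta^2B}{Y_t}\le\log\frac{eY_0}{Y_{T+1}}\le2.$$
Since $Y_t\ge\rho^2$, on this event
$$\sum_{t=0}^T\mathcal E(\Delta_t)\lesssim\rho^2/\eta+BT.\tag{4}$$

**Step 3: the average.** Let $\zeta_t=g_t(\theta_t)+A\Delta_t$, a martingale difference. Summing the recursion gives
$$TA(\bar\theta_T-\theta^\star)=\frac{\Delta_1-\Delta_{T+1}}{\eta}+\sum_{t=1}^T\zeta_t.\tag{5}$$
By (3), $\|\zeta_t\|_{\Sigma^{-1}}\le\sqrt{LY_t}/(5p\eta)$. By Lemma A.1(d), $\mathbb E_t\|\zeta_t\|^2_{\Sigma^{-1}}\le L(12B+4\mathcal E(\Delta_t))$.

Apply (F1) with $x=\log(4/\delta)\le p$ and use (4). Outside a further event of probability $\delta/2$,
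$$\Big\|\sum_{t=1}^T\zeta_t\Big\|_{\Sigma^{-1}}\lesssim\sqrt{LBTx}+\rho\sqrt{\frac{Lx}{\eta}}+\frac{\rho\sqrt L}{\eta}\lesssim\sqrt{LBTx}+\frac{\rho}{\eta\sqrt\lambda}.$$
The first term on the right of (5) also has $\Sigma^{-1}$-norm $\lesssim\rho/(\eta\sqrt\lambda)$. Lemma A.1(b) now gives
$$\|\bar\theta_T-\theta^\star\|_\Sigma\lesssim H\sqrt{\frac{LBx}{T}}+\frac{H\rho}{\eta T\sqrt\lambda}.$$
Substitute the value of $\rho$ and use $\|\theta^\star\|\le\|\theta^\star\|_\Sigma/\sqrt\lambda$. ∎

## V. Proof of Theorem 2 (two-sided TD)

**Step 1: preconditioning.** Let $G=\mathbb E\hat G=H^{-1}\Sigma+\mathbb E[\psi_t\psi_t^\top]$. By Lemma A.1(a), $G=A+A^\top-\gamma H^{-1}\Sigma$, so $\mathcal E(x)\le x^\top Gx\le2\mathcal E(x)$. Each summand of $\hat G$ is $\preceq5L\Sigma\preceq5LHG$. By (F2), $G/2\preceq\hat G\preceq2G$ with probability at least $1-\delta/2$.

Condition on this event and pass to the new coordinates. The leverage, the energy and the $\Sigma$-norm are invariant, and now $I/4\preceq G\preceq I$. Consequently
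$$\tfrac18\|x\|^2\le\mathcal E(x)\le\|x\|^2,\quad\Sigma\preceq HI,\quad\|\phi(s)\|^2\le LH,\quad\mathbb E[\psi_t\psi_t^\top]=\mathbb E[\tilde\psi_t\tilde\psi_t^\top]\preceq I.\tag{6}$$
Lemma A.1(c) gives $\|\theta^\star\|^2\le8B$.

Consider an epoch whose starting point $\theta_0$ satisfies $\|\Delta_0\|\le R$. We show that it ends within $R/2$ of $\theta^\star$ with conditional probability at least $1-2e^{-\ell}$.

**Step 2: moments of the two increments.** Put $w(\theta)=w+LH\|\Delta\|^2$, so that $w(\theta_0)\le2w$. For every state $s$,
$$|\phi(s)^\top\theta|\le\sqrt LB+\sqrt{LH}\,\|\Delta\|\le\sqrt{2w(\theta)}.$$
Together with (6), this gives
$$\|g_t(\theta)\|^2+\|\tilde g_t(\theta)\|^2\lesssim LHw(\theta),\qquad\mathbb E[\tilde g_t(\theta)\tilde g_t(\theta)^\top]\preceq2\Sigma+4w(\theta)I\preceq6w(\theta)I.\tag{7}$$
If $k<d$, then $k\ge H/B$, and Lemma A.1(d) gives
$$\mathbb E\|g_t(\theta)\|^2\le LH(12B+4\|\Delta\|^2)\le12k\,w(\theta).\tag{8}$$

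**Step 3: the estimated subspace.** Suppose that $k<d$. Let $\Gamma=\mathbb E[g_t(\theta_0)g_t(\theta_0)^\top]$, and let $\hat\Gamma$ be its empirical version. Apply (F2) to the matrices $g_t(\theta_0)g_t(\theta_0)^\top+wI$, for which (7) allows $\beta\lesssim LH$. With probability at least $1-e^{-\ell}$,
$$\tfrac12(\Gamma+wI)\preceq\hat\Gamma+wI\preceq2(\Gamma+wI).$$
Condition on this event, and write $\lambda_{k+1}$ for the $(k+1)$-th largest eigenvalue. For a unit vector $u$ with $\Pi u=0$, (8) gives
$$u^\top\Gamma u\le2\big(\lambda_{k+1}(\hat\Gamma)+w\big)\le4\big(\lambda_{k+1}(\Gamma)+w\big)\le4\big(\operatorname{tr}\Gamma/k+w\big)\lesssim w.$$
Moreover $\mathbb E\|g_t(\theta)-g_t(\theta_0)\|^2\le LH\|\theta-\theta_0\|^2\le2w(\theta)$. Hence $\mathbb E\langle u,g_t(\theta)\rangle^2\lesssim w(\theta)$ for all such $u$ and all $\theta$.

Combining this with (7) and (8), we obtain for all $\theta$
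$$\|\mathbb E[h_th_t^\top]\|\lesssim w(\theta),\qquad\mathbb E\|h_t\|^2\lesssim k\,w(\theta),\qquad\|h_t\|^2\lesssim LHw(\theta).\tag{9}$$
If $k=d$, then $h_t=\tilde g_t$ and (9) follows from (7) alone. In both cases $\mathbb Eh_t(\theta)=-A\Delta$.

**Step 4: halving the error.** Use Lemma A.2 with $p=\ell$ and $\rho=R/10$. Since $LH\le w/R^2$, we have $w(\theta_t)\le100wY_t/R^2$. By (9), $p\eta\|h_t\|\lesssim c_0\sqrt{Y_t}$, so the lemma applies when $c_0$ is small. By (6) and (9), for a universal constant $C$,
$$D_t\le-\frac\eta4(Y_t-\rho^2)+C\eta^2(k+\ell)\frac{wY_t}{R^2}\le\frac\eta8(2\rho^2-Y_t),$$
provided $Cc_0\le1/8$. After $N=\lceil50/\eta\rceil$ steps, with probability at least $1-e^{-\ell}$,
$$\|\Delta_N\|^2\le e\big(1.01e^{-50/16}+0.04\big)R^2\le R^2/4.$$

**Step 5: summing over epochs.** The failure probabilities of the epochs sum to at most $2e^{-2}\delta\sum_{i\ge1}i^{-2}<\delta/2$. If no epoch fails, the final error satisfies $\|\Delta\|_\Sigma\le\sqrt H\,2^{-J}\sqrt{8B}\le\varepsilon$.

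An epoch uses
$$\lesssim(H+LB^2)(k+\ell)/R^2+LH(k+\ell+\log2d)$$
samples. In epoch $j=J-i$ we have $R\ge2^{i-1}\varepsilon/\sqrt H$. Summing over $i$ gives the stated sample size.

Finally, suppose $x:=B/\varepsilon\ge\log(3dH)$. Then $J\lesssim x$ and $\log(dJ)\lesssim x$. The second term is thus $\lesssim LHx^2(k+\log(1/\delta))$, which is at most the first. ∎

## VI. Proof of Theorem 3 (all accuracy levels)

The backward recursion is accurate in any fixed direction, with a very small failure probability. The forward recursion supplies a short list that contains a good estimate. We use the first to select from the second.

**Step 1: whitening and parameters.** Estimate $\Sigma$ by $\hat\Sigma$ from $\lceil8L\log(4d/\delta)\rceil$ samples, and multiply the features by $(2\hat\Sigma)^{-1/2}$. By (F2), with probability at least $1-\delta/2$ the new coordinates satisfy
$$I/4\preceq\Sigma\preceq I,\quad\|\phi(s)\|^2\le L,\quad\frac{\|x\|^2}{4H}\le\mathcal E(x)\le2\|x\|^2,\quad\|\theta^\star\|\le2B.\tag{10}$$
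We condition on this event. Since $|\phi(s)^\top\theta^\star|\le\sqrt LB$, both $g_t(\theta^\star)$ and $\tilde g_t(\theta^\star)$ have norm at most $3LB$.

Fix $\theta_0$ with $\|\Delta_0\|\le R\le2B$, and an integer $\ell\ge2$. We construct a point within $R/2$ of $\theta^\star$ with probability at least $1-e^{-\ell}$. For a small universal constant $c_0$, set
$$\eta=\frac{c_0R^2}{(H+LB^2)(k+\ell)},\qquad n=\Big\lceil\frac H{\eta\ell}\Big\rceil,\qquad N=700\ell n.$$
Then
$$\eta L(k+\ell)\le4c_0,\qquad\eta LB(k+\ell)\le2c_0R,\qquad N\lesssim\nu(k+\ell)/R^2.\tag{11}$$

**Step 2: the backward recursion.** Let $\tilde\theta$ be the result of $N$ updates $\theta\leftarrow\theta+\eta\tilde g_t(\theta)$ started at $\theta_0$. The next two lemmas are proved in Appendix C.

**Lemma 1.** *For every fixed unit vector $u$,*
$$\mathbb P\{\langle u,\tilde\theta-\theta^\star\rangle>R/16\}\le3e^{-500(k+\ell)}.$$

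If $k=d$, take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. This gives $\|\tilde\theta-\theta^\star\|\le R/8$ with probability at least $1-e^{-\ell}$, and we return $\tilde\theta$. In Steps 3 and 4 we assume $k<d$, so that $k\ge H/B$.

**Step 3: a list of candidates.** Split $N$ fresh samples into $700\ell$ blocks of length $n$. For each subset of the blocks, run forward TD with stepsize $\eta$ from $\theta_0$ on those blocks, in order. Let $\mathcal C$ be the list of the $2^{700\ell}$ final iterates.

**Lemma 2.** *Let $\theta$ be fixed with $R/8\le\|\theta-\theta^\star\|\le R$, and let $\theta^+$ be the result of running one block from $\theta$. With probability at least $1/8$,*
$$\|\theta^+-\theta^\star\|^2\le\Big(1-\frac1{10\ell}\Big)\|\theta-\theta^\star\|^2.\tag{12}$$

To find a good element of $\mathcal C$, scan the blocks in order. Keep a block exactly when the current error exceeds $R/8$ and (12) holds. This rule uses $\theta^\star$, but only in the analysis. Let $\theta^\circ\in\mathcal C$ be the result.

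Call a block *successful* if it is kept or if the error is already at most $R/8$. Given the past, each block is successful with probability at least $1/8$. By Chernoff's bound, at least $700\ell/16$ blocks are successful, except with probability $e^{-700\ell/64}$. Since $e^{-700/160}<1/64$, this forces $\|\theta^\circ-\theta^\star\|\le R/8$.

**Step 4: selection.** Return the point $\hat\theta\in\mathcal C$ nearest to $\tilde\theta$. The list and $\theta^\circ$ are independent of $\tilde\theta$. We may therefore apply Lemma 1 to the directions of all nonzero vectors $\theta-\theta^\circ$ with $\theta\in\mathcal C$.

Put $v=\hat\theta-\theta^\circ$. The inequality $\|\hat\theta-\tilde\theta\|\le\|\theta^\circ-\tilde\theta\|$ gives
$$\|v\|^2\le2\langle v,\tilde\theta-\theta^\star\rangle+2\langle v,\theta^\star-\theta^\circ\rangle\le(R/8+R/4)\|v\|.$$
Hence $\|\hat\theta-\theta^\star\|\le3R/8+R/8=R/2$. The total failure probability is at most
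$$e^{-700\ell/64}+3\cdot2^{700\ell}e^{-500\ell}\le e^{-\ell}.$$

**Step 5: restarting.** Let $J'=\lceil\log_2(2B/\varepsilon)\rceil$. Starting from $0$, apply the procedure for $j=0,\dots,J'-1$ with
$$R=2^{1-j}B,\qquad\ell=\lceil\log(1/\delta)\rceil+J'-j+1.$$
The failure probabilities sum to less than $\delta/2$, and the final error in the $\Sigma$-norm is at most $\varepsilon$. In round $j=J'-i$ we have $R\ge2^{i-1}\varepsilon$. By (11), the rounds together use $\lesssim\nu(k+\log(1/\delta))/\varepsilon^2$ samples. As $L\le\nu/\varepsilon^2$, whitening adds only $O(L\log d)$ to this order. ∎

## VII. Discussion

Corollary 1 settles the on-policy sample complexity question of [1] in the parameters in which it was posed. Several limitations remain.

- The estimators of Theorems 2 and 3 take $L$ and $B$ as inputs.
- The list in Theorem 3 has size polynomial in $B/(\varepsilon\delta)$, with a very large exponent. We do not know whether a single-pass method is optimal up to constants when $\varepsilon>B/\log(3dH)$.
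- The term $L\log d$ is shown to be necessary only when features are seen through the samples.
- The backward increment is unbiased because $s_t$ and $s_t'$ have the same law. Our results do not apply to the off-policy part of [1].

## Appendix A. Preliminary facts

The first lemma does not use $\|\phi(s)\|\le1$, so it holds in all coordinates.

**Lemma A.1.** *On every instance of $\mathcal M(d,L,H,B)$:*

(a) $\mathbb E[\psi_t\psi_t^\top]=\mathbb E[\tilde\psi_t\tilde\psi_t^\top]=A+A^\top-(1-\gamma^2)\Sigma\preceq A+A^\top$.

(b) $H^{-1}\|x\|_\Sigma^2\le\mathcal E(x)\le2\|x\|_\Sigma^2$ *and* $\|A^{-1}y\|_\Sigma\le H\|y\|_{\Sigma^{-1}}$.

(c) $\mathcal E(\theta^\star)\le\|\theta^\star\|_\Sigma\le H$.

(d) $\mathbb E(r_t-\psi_t^\top\theta)^2\le12B+4\mathcal E(\theta-\theta^\star)$.

*Proof.* Both $\phi_t$ and $\phi_t'$ have second moment $\Sigma$. Expanding the products gives (a). Cauchy–Schwarz gives $|\mathbb E[(x^\top\phi_t)(x^\top\phi_t')]|\le\|x\|_\Sigma^2$, which is the first part of (b). For $x=A^{-1}y$ we then have $H^{-1}\|x\|_\Sigma^2\le x^\top y\le\|x\|_\Sigma\|y\|_{\Sigma^{-1}}$.

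For (c), note that $\mathcal E(\theta^\star)=\mathbb E[r_t\phi_t^\top\theta^\star]\le\|\theta^\star\|_\Sigma$, and combine this with (b). By (a) and (c), $\mathbb E(r_t-\psi_t^\top\theta^\star)^2\le2+4B\le6B$. Since $\mathbb E(\psi_t^\top\Delta)^2\le2\mathcal E(\Delta)$, (d) follows. ∎

**Lemma A.2.** *Let $x_{t+1}=x_t+\eta v_t$ be an adapted process with $x_0$ fixed. Let $p\ge1$, $\rho\ge0$ and $Y_t=\|x_t\|^2+\rho^2$, with $Y_0>0$. Assume $p\eta\|v_t\|\le\sqrt{Y_t}/3$, and define the drift*
$$D_t=2\eta\langle x_t,\mathbb E_tv_t\rangle+2\eta^2\mathbb E_t\|v_t\|^2+8p\eta^2\|\mathbb E_t[v_tv_t^\top]\|.$$

(i) *With probability at least $1-e^{-p}$, $Y_t\le eY_0\exp(\sum_{i<t}D_i/Y_i)$ for all $t$.*

(ii) *Suppose $D_t\le a(K-Y_t)$ for all $t$, where $K\ge0$ and $0<pa\le2$. For each fixed $t$, with probability at least $1-e^{-p}$, $Y_t\le e(e^{-at/2}Y_0+2K)$.*

*Proof.* The assumption keeps $Y_t$ positive. Let $X=(Y_{t+1}-Y_t)/Y_t$. Then $|pX|\le2/3+1/9<1$, so $(1+X)^p\le e^{pX}\le1+pX+p^2X^2$. Also
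$$pX^2\le\frac{8p\eta^2\langle x_t,v_t\rangle^2+2p\eta^4\|v_t\|^4}{Y_t^2}\le\frac{8p\eta^2\langle x_t,v_t\rangle^2}{Y_t^2}+\frac{\eta^2\|v_t\|^2}{Y_t}.$$
Therefore $\mathbb E_tY_{t+1}^p\le Y_t^p(1+pD_t/Y_t)$. It follows that $Y_t^p\exp(-p\sum_{i<t}D_i/Y_i)$ is a nonnegative supermartingale. Ville's maximal inequality gives (i).

For (ii), use $2KY^{p-1}\le Y^p+(2K)^p$ to obtain
$$\mathbb E_tY_{t+1}^p\le(1-pa/2)Y_t^p+(pa/2)(2K)^p.$$
Thus $\mathbb EY_t^p\le e^{-pat/2}Y_0^p+(2K)^p$, and Markov's inequality concludes. ∎

We also use three published inequalities.

**(F1) Martingale Bernstein inequality** ([17, Theorem 3.4], with a stopping argument). Let $\zeta_t$ be martingale differences in a Hilbert space, with predictable bounds $\|\zeta_t\|\le M_t$. For constants $M,V,x>0$,
$$\mathbb P\Big\{\Big\|\sum_t\zeta_t\Big\|>\sqrt{2Vx}+Mx,\ \ \max_tM_t\le M,\ \ \sum_t\mathbb E_t\|\zeta_t\|^2\le V\Big\}\le2e^{-x}.$$

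**(F2) Matrix Chernoff bound** [18, Theorem 1.1]. Let $X_t$ be i.i.d. $d\times d$ matrices with mean $S\succ0$ and $0\preceq X_t\preceq\beta S$. The average of $n\ge8\beta\log(2d/\delta)$ of them lies between $S/2$ and $2S$ with probability at least $1-\delta$.

**(F3) Berry–Esseen bound** [19]. Let $S$ be a sum of independent centered variables bounded by $M$, with variance $\sigma^2>0$. The distribution function of $S/\sigma$ is uniformly within $M/\sigma$ of the standard normal one.

For such a sum,
$$\mathbb P\{S\le4M\}\ge1/4.\tag{13}$$
This follows from (F3) if $\sigma\ge4M$, and from Cantelli's inequality otherwise.

## Appendix B. Proof of Theorem 4 (minimax lower bounds)

Let $Q$ denote the law of $(s_t,s_t')$, and $\operatorname{Ham}$ the Hamming distance. Coordinates of $\mathbb R^d$ are indexed by $0,\dots,d-1$.

**Lemma B.1.** *Consider instances of the class indexed by $\omega\in\{\pm1\}^m$, with common states, features, rewards and $\Sigma$. Suppose that for all $\omega,\omega'$,*
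$$\|\theta^\star_\omega-\theta^\star_{\omega'}\|_\Sigma=8\varepsilon\sqrt{\operatorname{Ham}(\omega,\omega')/m},\qquad\mathsf{KL}(Q_\omega\|Q_{\omega'})\le K.$$
*If $\delta\le1/8$, every $(\varepsilon,\delta)$-accurate estimator based on $T$ state pairs satisfies $TK\gtrsim m+\log(1/\delta)$.*

*Proof.* We use the standard testing inequalities in [20, Chapter 2]. The Bretagnolle–Huber inequality for $\omega$ and $-\omega$ gives $2\delta\ge e^{-TK}/2$. Hence $TK\ge\frac13\log(1/\delta)\ge\log2$.

The Gilbert–Varshamov bound provides at least $e^{m/8}$ indices at mutual distance at least $m/4$. Their targets are at least $4\varepsilon$ apart. Fano's inequality gives $2TK\ge TK+\log2\ge(1-\delta)m/8$. ∎

**Construction 1: reward noise.** The states are $(i,\sigma,y)$ with $0\le i<d$ and $\sigma,y\in\{\pm1\}$. Take $m=d$ and $\tau=8(1-\gamma^2)\varepsilon\le16\varepsilon/H\le1/2$. Set
$$\phi=\sigma e_i,\qquad r=\frac{1+y}2,\qquad\mu_\omega(i,\sigma,y)=\frac{1+\tau\omega_i\sigma y}{4d},\qquad P_\omega=\gamma I+(1-\gamma)\mathbf 1\mu_\omega^\top.$$
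Then $\Sigma=I/d$, the leverage is $d$, and $\mathbb E\phi_t=0$. Thus $A=(1-\gamma^2)\Sigma$ and $b=\tau\omega/(2d)$. This gives $\theta^\star_\omega=4\varepsilon\omega$, whose $\Sigma$-norm is $4\varepsilon\le B$.

A transition can be simulated from two independent draws of $\mu_\omega$. Hence
$$\mathsf{KL}(Q_\omega\|Q_{\omega'})\le2\chi^2(\mu_\omega\|\mu_{\omega'})\le16\tau^2.$$
Lemma B.1 yields
$$T\gtrsim H^2(d+\log(1/\delta))/\varepsilon^2.\tag{14}$$

**Construction 2: a rare hub with a large value.** Let $m=\min\{d-1,\lfloor H/B\rfloor\}$, so that $m\ge1$ and $m\ge k/2$. There is a bulk state $\mathsf o$, a hub $\mathsf h$, and leaves $(i,\sigma)$ for $1\le i<d$ and $\sigma=\pm1$. With $\beta=(L-d)^{-1/2}$, set:

| state | $\mu$ | $\phi$ | $r$ |
|---|---|---|---|
| $\mathsf o$ | $1-d/L$ | $\beta e_0$ | $r_0$ |
| $\mathsf h$ | $1/L$ | $e_0$ | $0$ |
| $(i,\sigma)$ | $1/(2L)$ | $\sigma e_i$ | $0$ |

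Then $\mu(\mathsf o)\ge1/2$, $\Sigma=L^{-1}\operatorname{diag}(2,1,\dots,1)$, and the leverage is $L$. Put
$$f=\frac{1-\gamma}{10\gamma L}\le\frac1{5HL},\qquad\tau=\frac{96\varepsilon}{B\sqrt m}\le\frac1{2\sqrt m}.$$
Let $a_i=1$ for $i\le m$. For $i>m$, let $a_i=1/d$ and $\omega_i=0$. Define a symmetric $Q_\omega$ by
$$Q_\omega(\mathsf h,\mathsf o)=f,\qquad Q_\omega(\mathsf h,(i,\sigma))=fa_i(1+\sigma\tau\omega_i).$$
The other off-diagonal entries vanish, and the diagonal makes the row sums equal to $\mu$.

The diagonal is nonnegative. Indeed, the hub has outflow at most $(2m+3)f\le5Hf\le1/L$, and every other state has outflow at most $3f/2$ and mass at least $5f$. So $Q_\omega$ defines an irreducible reversible chain with stationary law $\mu$.

For symmetric $Q$, summing over unordered pairs,
$$A=(1-\gamma)\Sigma+\gamma\sum_{\{s,s'\}}Q(s,s')(\phi(s)-\phi(s'))(\phi(s)-\phi(s'))^\top.\tag{15}$$
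The only possibly nonzero entries of $\bar A=10HLA$ are therefore
$$\bar A_{00}=20+(1-\beta)^2+2\sum_ia_i\le25m,\qquad\bar A_{ii}=10+2a_i,\qquad\bar A_{0i}=\bar A_{i0}=-2\tau\omega_i.$$
Also $b=r_0\sqrt{\mu(\mathsf o)/L}\,e_0$. Choose
$$r_0=\frac{B(\bar A_{00}-m\tau^2/3)}{40H\sqrt{\mu(\mathsf o)}}.$$
This does not depend on $\omega$, and $0<r_0\le25\sqrt2\,mB/(40H)<1$. Solving $A\theta=b$ gives
$$\theta^\star_\omega=\frac{B\sqrt L}4\Big(e_0+\frac\tau6\sum_{i=1}^m\omega_ie_i\Big).$$
Hence $\|\theta^\star_\omega\|_\Sigma\le B$, and $\|\theta^\star_\omega-\theta^\star_{\omega'}\|_\Sigma=(B\tau/12)\sqrt{\operatorname{Ham}(\omega,\omega')}$, as Lemma B.1 requires.

Only $6m$ entries of $Q_\omega$ depend on $\omega$, namely three for each leaf with $i\le m$. Each is at least $f/2$ and varies by at most $2f\tau$. Thus
$$\mathsf{KL}(Q_\omega\|Q_{\omega'})\le\chi^2(Q_\omega\|Q_{\omega'})\le48mf\tau^2\lesssim\frac{\varepsilon^2}{LHB^2}.$$
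Lemma B.1 yields
$$T\gtrsim LHB^2(k+\log(1/\delta))/\varepsilon^2.\tag{16}$$

**Construction 3: unseen features.** The states are $\mathsf o,1,\dots,d-1$, with $\mu(i)=1/L$ and $\mu(\mathsf o)\ge1/2$. Let $P=\mathbf 1\mu^\top$ and $r\equiv B/H$. For $\omega\in\{\pm1\}^{d-1}$, set
$$\phi_\omega(\mathsf o)=\frac{e_0}{2\sqrt L},\qquad\phi_\omega(i)=\frac{e_i+\omega_ie_0}2.$$
The feature matrix is square and invertible. So the leverage is $\max_s1/\mu(s)=L$, and $\phi_\omega(s)^\top\theta^\star_\omega=B$ for every $s$.

No vector $\theta$ is $\varepsilon$-accurate for two indices that differ in coordinate $i$. Accuracy at $\mathsf o$ forces $e_0^\top\theta\ge2\sqrt L(B-\sqrt2\varepsilon)\ge B\sqrt L$. Accuracy at state $i$ under both indices forces $|e_0^\top\theta|\le2\varepsilon\sqrt L$, a contradiction.

Draw $\omega$ uniformly. If some state $i$ does not occur among the $2T$ sampled states, the observations do not depend on $\omega_i$. Any estimator then fails with conditional probability at least $1/2$.

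Let $U$ count the unseen states among $1,\dots,d-1$. If $T\le\frac14L\log d$, then $\mathbb EU\ge(d-1)e^{-4T/L}\ge1/2$. The indicators of being unseen are pairwise negatively correlated, so $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Therefore $\mathbb P\{U>0\}\ge(\mathbb EU)^2/\mathbb EU^2\ge1/3$, and the failure probability is at least $1/6>\delta$.

Hence $T^\star>\frac14L\log d$. Together with (14) and (16), this proves the theorem. ∎

## Appendix C. Proofs of auxiliary results

### A. Proof of Lemma 1

Relabel the $N$ samples in reverse order, so that sample $0$ is the last one used. Define
$$u_0=u,\qquad u_{j+1}=u_j+\eta v_j,\qquad v_j=-\phi_j'\tilde\psi_j^\top u_j.$$
The update that uses sample $j$ maps $\Delta$ to $(I-\eta\tilde\psi_j\phi_j'^\top)\Delta+\eta\tilde g_j(\theta^\star)$. Unrolling from the last update gives
$$\langle u,\tilde\theta-\theta^\star\rangle=\langle u_N,\Delta_0\rangle+\eta\sum_{j<N}\langle u_j,\tilde g_j(\theta^\star)\rangle.\tag{17}$$
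In the new order, $u_j$ depends only on earlier samples, so the sum is a martingale.

Put $p=500(k+\ell)$. By (11), $p\eta L\le1/20$ when $c_0$ is small. By (10) and Lemma A.1(a),
$$\|v_j\|\le2L\|u_j\|,\qquad\langle u_j,\mathbb E_jv_j\rangle=-\mathcal E(u_j),\qquad\mathbb E_j\|v_j\|^2\le2L\mathcal E(u_j).$$
Thus Lemma A.2 applies with $\rho=0$ and $D_j\le-\eta\mathcal E(u_j)$.

Let $a_j=\eta\mathcal E(u_j)/\|u_j\|^2\in[\eta/(4H),1]$. With probability at least $1-e^{-p}$, we have $\|u_j\|^2\le\exp(1-\sum_{i<j}a_i)$ for all $j$. On this event,
$$\max_j\|u_j\|\le2,\qquad\|u_N\|^2\le e^{-174},\qquad\eta\sum_j\mathcal E(u_j)\le e\sum_ja_je^{-\sum_{i<j}a_i}\le2e.$$
The second bound uses $\eta N\ge700H$. The third telescopes, using $a\le2(1-e^{-a})$ on $[0,1]$.

For every vector $y$, Lemma A.1(a) and (b) give
$$\mathbb E\langle y,\tilde g_j(\theta^\star)\rangle^2\le2\|y\|_\Sigma^2+2LB^2\,\mathbb E(\tilde\psi_j^\top y)^2\le4(H+LB^2)\mathcal E(y).$$
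Apply (F1) with $V=8e\eta(H+LB^2)$, $M=6\eta LB$ and $x=p$. By the choice of $\eta$ and (11), the martingale in (17) is $\lesssim\sqrt{c_0}R$ outside a further event of probability $2e^{-p}$. The first term of (17) is at most $e^{-87}R$. For small $c_0$ the total is at most $R/16$. ∎

### B. Proof of Lemma 2

Index the errors within the block as $\Delta_0,\dots,\Delta_n$, and put $\alpha=\eta n/H\in[1/\ell,1]$.

*The mean decreases.* Since $\|Ay\|^2\le\mathbb E\|\phi_t\psi_t^\top y\|^2\le2L\mathcal E(y)$ and $\eta L\le1/4$,
$$\|(I-\eta A)y\|^2\le\|y\|^2-\eta\mathcal E(y).\tag{18}$$
Let $x=\mathbb E\Delta_n=(I-\eta A)^n\Delta_0$ and $\Lambda=\|\Delta_0\|^2-\|x\|^2$. By (10) and (18),
$$\Lambda\ge(1-e^{-\alpha/4})\|\Delta_0\|^2\ge\frac\alpha5\|\Delta_0\|^2\ge\frac{\alpha R^2}{320}.$$
Because $k\ge H/B$, we have $\eta LHB\le c_0R^2$. Together with (11), this gives
$$\eta^2nLB\lesssim c_0\Lambda,\qquad\eta LBR\lesssim c_0\Lambda,\qquad\eta LR^2\lesssim c_0\Lambda.\tag{19}$$

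*The energy spent is of the same order.* By Lemma A.1(d),
$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\eta\mathcal E(\Delta_t)+12\eta^2LB.\tag{20}$$
Sum over the block and use $\mathbb E\|\Delta_n\|^2\ge\|x\|^2$. For small $c_0$, this gives $\eta\sum_{t<n}\mathbb E\,\mathcal E(\Delta_t)\le2\Lambda$.

*Fluctuations.* Write $\Delta_n=x+Z_1+Z_2$, where
$$Z_1=\eta\sum_{t<n}(I-\eta A)^{n-1-t}g_t(\theta^\star),\qquad Z_2=\eta\sum_{t<n}(I-\eta A)^{n-1-t}(A-\phi_t\psi_t^\top)\Delta_t.$$
Both sums have orthogonal terms, and $\|I-\eta A\|\le1$. Therefore
$$\mathbb E\|Z_1\|^2\le12\eta^2nLB,\qquad\mathbb E\|Z_2\|^2\le2\eta^2L\sum_{t<n}\mathbb E\,\mathcal E(\Delta_t)\le4\eta L\Lambda.$$
Let $U=2R\|Z_2\|+2\|Z_1\|^2+2\|Z_2\|^2$. Since $\|x\|\le R$,
$$\|\Delta_n\|^2\le\|\Delta_0\|^2-\Lambda+2\langle x,Z_1\rangle+U.$$
By (11) and (19), $\mathbb EU\lesssim\sqrt{c_0}\Lambda$. So $\mathbb P\{U>\Lambda/4\}\le1/8$ for small $c_0$.

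The variable $\langle x,Z_1\rangle$ is a sum of independent centered terms bounded by $3\eta LBR\le\Lambda/32$. By (13), $2\langle x,Z_1\rangle\le\Lambda/4$ with probability at least $1/4$.

Both bounds hold together with probability at least $1/8$. In that case $\|\Delta_n\|^2\le\|\Delta_0\|^2-\Lambda/2$, which implies (12). ∎

### C. Proof of Proposition 1

*The first inequality.* In the original coordinates $\|\phi(s)\|\le1$, so (18) and (20) hold with $L$ replaced by $1$ when $\eta\le1/4$. As $\mathcal E(y)\ge\lambda\|y\|^2/H$, it follows that $\mathbb E\theta_t\to\theta^\star$ and $\sup_t\mathbb E\|\Delta_t\|^2<\infty$. The first term on the right of (5) is thus bounded in mean square.

The function $F(\theta)=\mathbb E\|A^{-1}g_t(\theta)+\theta-\theta^\star\|_\Sigma^2$ is a convex quadratic. Hence
$$\mathbb E\|A^{-1}\zeta_t\|_\Sigma^2=\mathbb EF(\theta_t)\ge F(\mathbb E\theta_t)\to F(\theta^\star).$$
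Orthogonality of the $\zeta_t$ in (5) now gives the first inequality.

*The second inequality.* Take states $\mathsf o,+,-$ with masses $1-2/L$, $1/L$, $1/L$, and features
$$\phi(\mathsf o)=\frac{e_0}{\sqrt{L-2}},\qquad\phi(\pm)=\frac{e_1\pm e_0}{\sqrt2}.$$
Then $\Sigma=L^{-1}\operatorname{diag}(2,1)$ and the leverage is at most $L$. Let $Q$ be symmetric with $Q(+,-)=1/(2BL)$ and $Q(\mathsf o,\pm)=f$, the remaining mass lying on the diagonal. Only $\mathsf o$ has a nonzero reward $r_0$.

At $f=0$, (15) shows that $A$ is diagonal, with $A_{00}\le3/(BL)$ and $A_{11}=1/(HL)$. The choice $r_0=A_{00}BL/(5\sqrt{\mu(\mathsf o)})<1$ gives $\theta^\star=(B\sqrt L/5)e_0$, so $\|\theta^\star\|_\Sigma<B$.

A transition between $+$ and $-$ has probability $1/(BL)$. On such a transition, $|e_1^\top A^{-1}g_t(\theta^\star)|\ge HL^{3/2}B/10$. Therefore
$$\mathbb E\|A^{-1}g_t(\theta^\star)\|_\Sigma^2\ge\frac1{BL}\cdot\frac1L\cdot\frac{H^2L^3B^2}{100}=\frac{LH^2B}{100}.$$
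By continuity, a small $f>0$ gives an irreducible instance of the class with at least half this value. ∎

## References

[1] G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo and Y. Wei, "High-probability sample complexities for policy evaluation with linear function approximation," arXiv:2305.19001.

[2] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, 1988.

[3] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automatic Control*, 1997.

[4] A. Durmus, E. Moulines, A. Naumov and S. Samsonov, "Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation," 2022.

[5] S. Samsonov, D. Tiapkin, A. Naumov and E. Moulines, "Improved high-probability bounds for the temporal difference learning algorithm via exponential stability," *COLT*, 2024.

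[6] W.-C. Lee and F. Orabona, "A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging," arXiv:2606.24981.

[7] Z. Kobeissi and É. Berthier, "Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples," arXiv:2606.05967.

[8] W. Mou, A. Pananjady and M. J. Wainwright, "Optimal oracle inequalities for solving projected fixed-point equations," 2020.

[9] T. Li, G. Lan and A. Pananjady, "Accelerated and instance-optimal policy evaluation with linear function approximation," arXiv:2112.13109.

[10] W. Wu, G. Li, Y. Wei and A. Rinaldo, "Statistical inference for policy evaluation with temporal difference learning," arXiv:2410.16106.

[11] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," 2018.

[12] R. Liu and A. Olshevsky, "Temporal difference learning as gradient splitting," *ICML*, 2021.

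[13] C. Lakshminarayanan and C. Szepesvári, "Linear stochastic approximation: How far does constant step-size and iterate averaging go?" *AISTATS*, 2018.

[14] H. Yao and Z.-Q. Liu, "Preconditioned temporal difference learning," *ICML*, 2008.

[15] K. A. Lai, A. B. Rao and S. Vempala, "Agnostic estimation of mean and covariance," *FOCS*, 2016.

[16] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, 1994.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.

[19] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, 2010.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
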